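# Sharp Local Complexity of Constraint Violation for an Inexact First-Order Penalty Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the inexact first-order penalty method of Wang, Zhang, Wang and Rong is guaranteed to approach feasibility. Suppose that the trust region radius is fixed and the subproblem tolerances are square-summable. For every deterministic subproblem solver that uses first-order data at the iterates, and every nonincreasing square-summable sequence, we construct a problem whose constraint violations are exactly that sequence. The problem has six variables, one equality constraint and bounded second derivatives. The iterates and multipliers converge, and linear independence and strict complementarity hold at the limit. Square-summability is also necessary, so the local bound $O(\epsilon^{-2})$ improves to $o(\epsilon^{-2})$ and no further. The characterization extends to slowly decreasing radii with correspondingly small tolerances.

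Rapidly shrinking radii behave differently. Fix the penalty parameter and the stationarity tolerance, and assume Lipschitz gradients and a penalty function bounded below. Exact full steps then reduce the complementarity residual to $\epsilon_c$ in $\log_2\log_2(1/\epsilon_c)+O(1)$ iterations, without a constraint qualification. This count is worst-case optimal among deterministic first-order methods.

**Keywords:** sequential linear optimization, exact penalty functions, constraint violation, lower complexity bounds, inexact subproblem solutions

## 1 Introduction

Sequential linear programming methods handle nonlinear constraints through subproblems built from gradients alone [12]. Wang, Zhang, Wang and Rong [1] proposed an inexact method of this kind, called FoNCO. It combines a trust region subproblem, a line search and the penalty updates of [5]. They proved that if the iterates converge to a feasible point and the multipliers have a strictly complementary limit, then the constraint violation falls below $\epsilon$ within $O(\epsilon^{-2})$ further iterations [1, Theorem 3.18]. They also asked how the trust region affects the complexity.

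There are reasons to suspect that this bound is loose. Under a uniform linear independence constraint qualification (LICQ), sequential quadratic and cubic methods have bounds of order $\epsilon^{-1}$ in the feasibility tolerance [10, 11]. The classical zigzagging lower bound for conditional gradient methods is also essentially of order $\epsilon^{-1}$ [6]. Moreover, FoNCO accepts many directions at each iterate, and a well-designed solver might exploit this freedom.

The standard examples of $\epsilon^{-2}$ behavior do not settle the matter, because they concern the gradient norm in unconstrained problems. In [8, 13] the iterates escape to infinity, an obstacle to bounded examples that is noted in [15]. In [7, 19] the function changes with $\epsilon$. A local lower bound needs a single problem on which the whole run converges. In this paper we construct such problems.

### 1.1 Contributions

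Our main result describes all possible feasibility histories. Let the radii $\delta_k$ be nonincreasing, with $\delta_{k+1}/\delta_k\to1$ and $\sum\delta_k=\infty$. Consider the conditions

$$
\sup_k\frac{a_k}{\delta_k^2}<\infty,\qquad \sum_k\frac{a_k^2}{\delta_k^2}<\infty, \tag{1}
$$

and suppose that the subproblem tolerances satisfy them. Fix any deterministic solver that uses first-order data at the iterates, and consider problems with Lipschitz gradients. We prove that a nonnegative nonincreasing sequence $\{a_k\}$ is the best-so-far violation of a run converging to a feasible LICQ point **if and only if** it satisfies (1).

For a fixed radius, the exponent 2 in [1] is therefore sharp for every such solver. For $\delta_k=\delta_0(k+1)^{-p}$, the sharp exponent is $2/(1+2p)$ when $0\le p\le1/2$, and $1/(2p)$ when $1/2<p\le1$.

Our second result shows that the subproblem itself is not the obstacle. With exact solutions, full steps and doubly exponentially shrinking radii, the cost depends doubly logarithmically on the complementarity tolerance. This dependence is optimal.

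The closest earlier work is that of Gratton, Sim and Toint [13]. They refine $O(\epsilon^{-2})$ to $o(\epsilon^{-2})$ for descent methods, and give divergent steepest descent sequences that approach the exponent. The form of our main theorem follows the theorem on prescribed GMRES convergence curves [14]. Its proof combines a resisting oracle [16] with Whitney's idea of letting a function decrease along a rough curve [20].

### 1.2 Organization

We recall the method in §2 and characterize its feasibility histories in §3. Rapidly shrinking radii are studied in §4, and §5 concludes. An auxiliary curve is constructed in the appendix.

## 2 The Inexact First-Order Framework

Consider the problem

$$
\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c_i(x)=0,\ i\in\mathcal E,\qquad c_i(x)\le0,\ i\in\mathcal I, \tag{NLP}
$$

with continuously differentiable functions. Let $\Lambda:=[-1,1]^{\mathcal E}\times[0,1]^{\mathcal I}$. The constraint violation and the penalty function are

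$$
v(x):=\sum_{i\in\mathcal E}|c_i(x)|+\sum_{i\in\mathcal I}(c_i(x))_+=\max_{\lambda\in\Lambda}\langle\lambda,c(x)\rangle,\qquad \phi(x;\rho):=\rho f(x)+v(x).
$$

Let $\|\cdot\|$ be any norm, $\|\cdot\|_*$ its dual, and $|\cdot|$ the Euclidean norm. For $\lambda\in\Lambda$, the stationarity and complementarity residuals of [1] are

$$
E_{opt}(x,\lambda,\rho):=\Big\|\rho\nabla f(x)+\sum_i\lambda_i\nabla c_i(x)\Big\|_*,\qquad E_c(x,\lambda):=v(x)-\langle\lambda,c(x)\rangle .
$$

It follows directly that

$$
E_c(x,\lambda)\ge(1-\|\lambda\|_\infty)\,v(x). \tag{2}
$$

### 2.1 Subproblems

At a point $x$, put $z_i(d):=c_i(x)+\langle\nabla c_i(x),d\rangle$. The model and its reduction are

$$
l(d;\rho):=\rho\langle\nabla f(x),d\rangle+\max_{\lambda\in\Lambda}\langle\lambda,z(d)\rangle,\qquad \Delta l(d;\rho):=v(x)-l(d;\rho).
$$

The subproblem with radius $\delta$ and its dual are the two sides of the minimax identity

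$$
\max_{\|d\|\le\delta}\Delta l(d;\rho)=\min_{\lambda\in\Lambda}U(\lambda;\rho),\qquad U(\lambda;\rho):=\delta E_{opt}(x,\lambda,\rho)+E_c(x,\lambda). \tag{3}
$$

At iteration $k$ these quantities refer to $x=x^k$ and $\delta=\delta_k$. We write $v_k:=v(x^k)$.

### 2.2 Acceptance tests and penalty updates

Fix parameters $0<\beta_v<\beta_\phi\le1$, $\ \beta_l,\beta_\alpha,\theta_\alpha\in(0,1)$ and $\rho_{-1}>0$. Starting with $\rho=\rho_{k-1}$, the solver generates triples $(d,\lambda,\nu)$ with $\|d\|\le\delta_k$, $\ \lambda,\nu\in\Lambda$ and $\Delta l(d;\rho)\ge0$. Given a tolerance $\gamma_k>0$, it tests

$$
\Delta l(d;\rho)+\gamma_k\ge\beta_\phi\,[U(\lambda;\rho)+\gamma_k], \tag{R$_\phi$}
$$

$$
\Delta l(d;0)+\gamma_k\ge\beta_v\,[\min\{v_k,U(\nu;0)\}+\gamma_k], \tag{R$_v$}
$$

$$
\chi(d,\lambda)\le(1-\beta_v)^2(v_k+\gamma_k). \tag{R$_c$}
$$

Here $\chi(d,\lambda)$ is the sum of $|z_i(d)|-\lambda_iz_i(d)$ over the violated linearized constraints.

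The rule DUST reduces $\rho$ when (R$_\phi$) and (R$_c$) hold but (R$_v$) fails. When all three hold, the solver returns $(d^k,\lambda^k,\nu^k)$ and the current parameter $\tilde\rho_k$. The rule PSST then takes the largest $\rho_k\le\tilde\rho_k$ with

$$
\Delta l(d^k;\rho_k)+\gamma_k\ge\beta_l\,[\Delta l(d^k;0)+\gamma_k]. \tag{4}
$$

PSST makes a reduction only if $\langle\nabla f(x^k),d^k\rangle>0$. Hence $\Delta l(d^k;\rho_k)\ge\Delta l(d^k;\tilde\rho_k)\ge0$.

> **Algorithm 1** (FoNCO [1], with stopping tests omitted). For $k=0,1,\dots$:
>
> 1. Compute $(d^k,\lambda^k,\rho_k)$ using the solver, DUST and PSST.
> 2. Let $\alpha_k$ be the largest $\alpha\in\{1,\theta_\alpha,\theta_\alpha^2,\dots\}$ with $\phi(x^k;\rho_k)-\phi(x^k+\alpha d^k;\rho_k)\ge\beta_\alpha\alpha\,\Delta l(d^k;\rho_k)$.
> 3. Set $x^{k+1}=x^k+\alpha_kd^k$.

**Definition 2.1.** A solver is *admissible* if it is deterministic, terminates on every subproblem, and learns about the problem only through function values and gradients at the current and earlier iterates.

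An admissible solver may use unlimited memory and computation. It may be exact, or it may be a truncated simplex or interior point method.

## 3 Complexity Analysis

We first show that (1) is necessary. We then build the examples, beginning with a single iteration. Let $\mathcal S$ denote the set of nonnegative sequences satisfying (1).

**Assumption 3.1.** The positive sequences $\{\delta_k\}$ and $\{\gamma_k\}$ are prescribed in advance. The radii are nonincreasing, with $\delta_{k+1}/\delta_k\to1$ and $\sum\delta_k=\infty$, and $\{\gamma_k\}\in\mathcal S$.

For a constant radius, this only requires $\sum\gamma_k^2<\infty$.

### 3.1 Necessary conditions

**Theorem 3.2.** *Suppose Assumption 3.1 holds and an infinite run of Algorithm 1 converges to a feasible point $x^*$. Let the gradients be Lipschitz on an open convex set containing all $x^k$ and $x^k+d^k$. Then $\{v_k\}\in\mathcal S$ in each of the following cases:*

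*(a) $\inf\delta_k>0$ and $\limsup\|\lambda^k\|_\infty<1$;*

*(b) LICQ holds at $x^*$.*

*Proof.* By Taylor's theorem and convexity of $l$, there is $L>0$ such that

$$
\phi(x^k+\alpha d^k;\rho)\le\phi(x^k;\rho)-\alpha\Delta l(d^k;\rho)+\tfrac L2\alpha^2\delta_k^2 \tag{5}
$$

for $\rho\in[0,\rho_{-1}]$ and $\alpha\in[0,1]$. Put $\Delta_k:=\Delta l(d^k;\rho_k)$. The line search inequality holds whenever $\alpha\le\min\{1,2(1-\beta_\alpha)\Delta_k/(L\delta_k^2)\}$.

As in [1], the nonnegative quantity $\rho_k(f(x^k)-\inf_jf(x^j))+v_k$ decreases by at least $\beta_\alpha\alpha_k\Delta_k$ at each iteration. Therefore

$$
\sum_k\min\{\Delta_k,\Delta_k^2/\delta_k^2\}<\infty. \tag{6}
$$

It suffices to prove that, for some $\tau>0$ and all large $k$,

$$
v_k=O(\delta_k^2)\quad\text{and}\quad\Delta_k+\gamma_k\ge\tau v_k. \tag{7}
$$

Indeed, either $\gamma_k\ge\tau v_k/2$ or $\Delta_k\ge\tau v_k/2$. Thus $v_k^2/\delta_k^2$ is bounded by a constant times either $\gamma_k^2/\delta_k^2$ or the $k$th term of (6).

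In case (a), the first part of (7) is trivial. The second follows from (R$_\phi$) and (2).

In case (b), take the least-norm $d$ with $\langle\nabla c_i(x^k),d\rangle=-c_i(x^k)$ for the equalities, and $\langle\nabla c_i(x^k),d\rangle=-(c_i(x^k))_+$ for the inequalities active at $x^*$. For large $k$ it satisfies $l(d;0)=0$ and $\|d\|\le v_k/\kappa_0$, where $\kappa_0>0$ is constant. Scaling it into the trust region and using (3) gives $U(\nu^k;0)\ge n_k:=\min\{v_k,\kappa_0\delta_k\}$. By (R$_v$) and (4),

$$
\Delta l(d^k;0)+\gamma_k\ge\beta_vn_k,\qquad\Delta_k+\gamma_k\ge\beta_l\beta_vn_k. \tag{8}
$$

If $\inf\delta_k>0$, then eventually $n_k=v_k$, and (7) follows.

Now let $\delta_k\to0$. By (5), (8) and $\gamma_k=O(\delta_k^2)$, there is $M$ such that, for large $k$, we have $v_{k+1}\le v_k+M\delta_k^2$ and

$$
n_k\ge M\delta_k^2\quad\Longrightarrow\quad\alpha_k=1\ \text{ and }\ v_{k+1}\le v_k-\tfrac12\beta_vn_k .
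$$

Since $\sum\delta_k=\infty$, there must be arbitrarily large $k$ with $v_k\le\kappa_0\delta_k$. For such $k$,

$$
v_{k+1}\le\max\{(1-\beta_v/2)v_k,\ 2M\delta_k^2\}.
$$

Because $\delta_{k+1}/\delta_k\to1$, for large $k$ this gives both $v_{k+1}\le\kappa_0\delta_{k+1}$ and $v_{k+1}/\delta_{k+1}^2\le\max\{v_k/\delta_k^2,4M\}$. Induction and (8) prove (7). ∎

### 3.2 A single iteration

Write $x=(\xi,y)\in\mathbb R\times\mathbb R^5$ and $\rho:=\rho_{-1}$. Our examples have one equality constraint and the form

$$
f=F/\rho,\qquad c=Q-F,\qquad Q(x):=A\xi+\tfrac B2|y|^2, \tag{9}
$$

with $A,B>0$. Whatever $F$ is, we have

$$
\phi(x;\rho)=F(x)+|Q(x)-F(x)|\ge Q(x),\quad\text{with equality if }c(x)\ge0. \tag{10}
$$

The line search will therefore be governed by the fixed quadratic $Q$. The values of $F$ remain free to set the violation, and its gradients remain free to steer the solver.

Choose $\kappa\ge1$ with $|d|/\kappa\le\|d\|\le\kappa|d|$ for all $d$. The same inequalities hold for the dual norm. Define

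$$
\omega_0:=\frac{\beta_\phi}{3\kappa^2},\qquad\omega:=\frac{\theta_\alpha(1-\beta_\alpha)\omega_0^2}{4}.
$$

**Lemma 3.3.** *Suppose $\rho_{k-1}=\rho$ and the data at $x^k=(\xi,y)$ are*

$$
c=a\ge0,\qquad\rho\nabla f=g:=(0,-\sigma e),\qquad\nabla c=\nabla Q(x^k)-g,
$$

*where $|e|=1$ and*

$$
\frac{8\kappa(a+\gamma_k)}{\beta_\phi\delta_k}\le\sigma\le\frac{B\omega\delta_k}{4},\qquad A\ge\max\Big\{B|y|+\sigma,\ \frac{2\kappa^2\sigma}{\beta_\phi\beta_v}\Big\}. \tag{11}
$$

*Then the following hold for every admissible solver.*

*(i) We have $\rho_k=\rho$ and $|\lambda^k|\le2\kappa^2\sigma/(\beta_\phi A)\le\beta_v$. Moreover, $E_{opt}(x^k,\lambda,\rho)\ge\sigma/(2\kappa)$ for every $\lambda$.*

*(ii) Let $\alpha$ be the stepsize obtained with $Q$ in place of $\phi$, and let $s$ be the $y$-part of $\alpha d^k$. Then $Q(x^k+d^k)>Q(x^k)$, and*

$$
|s|\le\frac{4\sigma}B,\qquad\langle e,s\rangle\ge\frac{4\omega\sigma}B,\qquad0\le Q(x^k)-Q(x^k+\alpha d^k)\le\frac{8\sigma^2}B .
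$$

*Proof.* We drop the index $k$. Since $g+\lambda\nabla c=(\lambda A,\,-\sigma e+\lambda(By+\sigma e))$,

$$
\kappa E_{opt}(x,\lambda,\rho)\ge\max\{|\lambda|A,\ \sigma-|\lambda|A\}\ge\max\{|\lambda|A,\ \sigma/2\}.
$$

Consider any triple satisfying (R$_\phi$). Let $u$ be the $y$-part of $d$, and put $G:=\sigma\langle e,u\rangle\le\kappa\delta\sigma$. As $\Delta l(d;\rho)\le G+a$, we obtain

$$
G+a+\gamma\ge\frac{\beta_\phi\delta}{\kappa}\max\{|\lambda|A,\ \sigma/2\}.
$$

Together with (11), this gives the stated bound on $|\lambda|$ and

$$
G\ge\frac{3\beta_\phi\delta\sigma}{8\kappa}\ge3(a+\gamma). \tag{12}
$$

We now use the observation of [5] that small multipliers prevent penalty reductions. Since $\chi\ge(1-|\lambda|)\,l(d;0)$, condition (R$_c$) gives $l(d;0)\le(1-\beta_v)(a+\gamma)$. This implies (R$_v$) for every $\nu$, so DUST makes no reduction. PSST makes none because $\langle g,d\rangle=-G<0$. This proves (i).

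For the returned step, $z:=a+\langle\nabla c,d\rangle$ satisfies $|z|\le a+\gamma$. We have $\Delta l(d;\rho)=G+a-|z|$ and $P:=-\langle\nabla Q(x),d\rangle=G+a-z$. By (12),

$$
\tfrac23G\le\Delta l(d;\rho)\le P\le2G .
$$

Since $Q(x)-Q(x+\alpha d)=\alpha P-\frac B2\alpha^2|u|^2$, the line search inequality for $Q$ holds exactly when

$$
\alpha\le\bar\alpha:=\frac{2(P-\beta_\alpha\Delta l(d;\rho))}{B|u|^2},\qquad\text{where}\qquad\frac{(1-\beta_\alpha)G}{B|u|^2}\le\bar\alpha\le\frac{4G}{B|u|^2}.
$$

From (12), $\langle e,u\rangle\ge\omega_0\kappa\delta\ge\omega_0|u|$. In particular $|u|>\omega\delta\ge4\sigma/B$, so $2P\le4G\le4\sigma|u|<B|u|^2$. Hence $Q(x+d)>Q(x)$ and $\bar\alpha<1$, which gives $\theta_\alpha\bar\alpha<\alpha\le\bar\alpha$. Consequently

$$
|s|\le\frac{4G}{B|u|}\le\frac{4\sigma}B,\qquad\langle e,s\rangle\ge\frac{\theta_\alpha(1-\beta_\alpha)\sigma\langle e,u\rangle^2}{B|u|^2}\ge\frac{4\omega\sigma}B .
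$$

The decrease in $Q$ is nonnegative and at most $2\alpha G\le2\sigma|s|\le8\sigma^2/B$. ∎

### 3.3 Steering the iterates

Lemma 3.3 lets us name a target and force the next iterate to approach it by a fixed factor. The factor may be close to 1, so the solver can still move almost sideways. The next lemma shows that even this weak control keeps the iterates apart while making them converge.

We use a curve $\Gamma:\mathbb R\to\mathbb R^4$, constructed in the appendix, which satisfies

$$
\sqrt{|t-t'|}\le|\Gamma(t)-\Gamma(t')|\le K\sqrt{|t-t'|},\qquad K=72. \tag{13}
$$

**Lemma 3.4.** *For each $q\in(0,1)$ there are $\eta,\kappa_1,\kappa_2\in(0,1)$ with the following property. Let $m_k>0$ satisfy*

$$
\sum m_k=\infty,\qquad\sum m_k^2<\infty,\qquad|m_{k+1}^2-m_k^2|\le\eta^2m_k^2. \tag{14}
$$

*Then there are $y^0\in\mathbb R^5$, $Y>0$ and maps $Z_k:\mathbb R^5\to\mathbb R^5$ such that every finite or infinite sequence starting at $y^0$ with*

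$$
|y^{k+1}-Z_k(y^k)|\le q\,r_k,\qquad r_k:=|y^k-Z_k(y^k)|, \tag{15}
$$

*has the following properties.*

*(i) $\kappa_1m_k\le r_k\le m_k$ and $|y^k|\le Y$.*

*(ii) $|y^k-y^j|\ge\kappa_2\big(\sum_{i=j}^{k-1}m_i^2\big)^{1/2}$ for $j<k$.*

*(iii) If the sequence is infinite, it has a limit $y^*$, and $T_k:=\sum_{i\ge k}m_i^2=o(|y^k-y^*|^2)$.*

*Proof.* Set

$$
\bar q:=\frac{1+q}2,\quad\mu:=\frac{1-\bar q}{2K+3},\quad\kappa_1:=\frac{\mu^2}{2K},\quad\vartheta:=(1-\bar q^2)\kappa_1^2,\quad\eta:=\frac{\vartheta^{3/2}}{70(K+1)},\quad\kappa_2:=\frac\vartheta{10}.
$$

Then $\eta\le\mu$, $\ (K+1)\eta\le(1-\bar q)\kappa_1$ and $\eta^2\le\vartheta/16$.

Let $b_0:=T_0^{1/4}$ and $b_{k+1}:=\max\{T_{k+1}^{1/4},\,b_k-\eta m_k\}$. Then $b_k\ge T_k^{1/4}$ and $0\le b_k-b_{k+1}\le\eta m_k$. Also $b_k\to0$, because $\sum m_k=\infty$. Define

$$
\Gamma_k(t):=\Big(\int_0^1\Gamma(t+\tau m_k^2)\,d\tau,\ b_k\Big)\in\mathbb R^5 .
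$$

These curves are continuously differentiable, and (13) gives

$$
|\Gamma_k'(t)|\le K/m_k,\qquad|\Gamma_{k+1}(t)-\Gamma_k(t)|\le(K+1)\eta m_k, \tag{16}
$$

$$
\sqrt{|t-t'|}\le|\Gamma_j(t)-\Gamma_k(t')|+K(m_j+m_k). \tag{17}
$$

By (17), the function $t\mapsto\mu^2t-|y-\Gamma_k(t)|^2$ tends to $-\infty$ as $|t|\to\infty$. Let $Z_k(y)$ be the value of $\Gamma_k$ at its largest maximizer. Take $y^0:=\Gamma_0(0)$. For $y=y^k$, denote the maximizer by $t_k$ and the maximum by $\psi_k=\mu^2t_k-r_k^2$.

We first prove (i) and (iii). Stationarity at $t_k$ gives $\mu^2\le2Kr_k/m_k$, that is, $r_k\ge\kappa_1m_k$. By (15) and (16), it follows that $|y^{k+1}-\Gamma_{k+1}(t_k)|\le\bar qr_k$. Hence

$$
\psi_{k+1}\ge\mu^2t_k-\bar q^2r_k^2\ge\psi_k+\vartheta m_k^2. \tag{18}
$$

The first inequality in (18), and (17), respectively give

$$
r_{k+1}\le\bar qr_k+\mu\sqrt{|t_{k+1}-t_k|},\qquad\sqrt{|t_{k+1}-t_k|}\le r_{k+1}+r_k+2Km_{k+1}.
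$$

Suppose $r_k\le m_k$. Since $m_k\le(1+\eta)m_{k+1}$ by (14),

$$
(1-\mu)r_{k+1}\le[(\bar q+\mu)(1+\eta)+2K\mu]\,m_{k+1}\le[\bar q+(2K+2)\mu]\,m_{k+1}=(1-\mu)m_{k+1}.
$$

Initially $\psi_0\ge0$, so $r_0\le\mu\sqrt{|t_0|}\le\mu(r_0+2Km_0)$, which gives $r_0\le m_0$. Thus $r_k\le m_k$ for all $k$.

It follows that $|t_{k+1}-t_k|\le(2K+3)^2m_{k+1}^2$. The $t_k$, and therefore the $y^k$, are bounded independently of the choices made in (15). This proves (i). An infinite sequence converges to $y^*=(\Gamma(\lim t_k),0)$. Its last coordinate gives $|y^k-y^*|\ge b_k-m_k\ge T_k^{1/4}-T_k^{1/2}$, proving (iii).

For (ii), put $S:=\sum_{i=j}^{k-1}m_i^2$ and $D:=|y^k-y^j|$. From (18) and (14),

$$
\vartheta S\le\psi_k-\psi_j,\qquad|m_i^2-m_j^2|\le\eta^2S\quad(j\le i\le k).
$$

Suppose first that $\vartheta S\ge12m_j^2$. By (17) and $\mu(K+1)\le1/2$, we have $\mu\sqrt{|t_k-t_j|}\le D+(m_j+m_k)/2$. Hence

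$$
\vartheta S\le\mu^2(t_k-t_j)+r_j^2\le2D^2+3m_j^2+\eta^2S\le2D^2+\vartheta S/2 .
$$

Thus $D\ge\sqrt{\vartheta S}/2\ge\kappa_2\sqrt S$.

Suppose instead that $\vartheta S<12m_j^2$. Then $m_i\ge m_j/2$ for $j\le i\le k$, so $\sum_{i=j}^{k-1}m_i\le2S/m_j\le7\sqrt{S/\vartheta}$. By (16),

$$
W:=|\Gamma_k(t_k)-\Gamma_j(t_k)|\le\vartheta\sqrt S/10 .
$$

Maximality of $t_j$ gives $\psi_j\ge\mu^2t_k-(r_k+D+W)^2$. Since $r_k\le2m_{k-1}\le2\sqrt S$,

$$
\vartheta S\le(D+W)(4\sqrt S+D+W).
$$

This forces $D+W\ge\vartheta\sqrt S/5$, and hence $D\ge\kappa_2\sqrt S$. ∎

### 3.4 Local complexity of constraint violation

We use Whitney's extension theorem in the form constructed in [18, Chapter VI, §2]. Let $E\subset\mathbb R^n$ be compact. Suppose the affine functions $P_z(x)=F_z+\langle g_z,x-z\rangle$, $z\in E$, satisfy

$$
|P_z(z')-F_{z'}|\le C|z-z'|^2,\qquad|g_z-g_{z'}|\le C|z-z'|\qquad(z,z'\in E). \tag{19}
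$$

Then there is a function $F$ with Lipschitz gradient, infinitely differentiable outside $E$, such that $F(z)=F_z$ and $\nabla F(z)=g_z$ on $E$. For $x$ near $E$, the value $F(x)$ is a convex combination of values $P_z(x)$ with $|x-z|\le C_n\operatorname{dist}(x,E)$, where $C_n$ depends only on $n$.

We can now prove the main result.

**Theorem 3.5.** *Suppose Assumption 3.1 holds. Fix any norm on $\mathbb R^6$, any parameters as in §2.2, any admissible solver, and any nonincreasing $\{a_k\}\in\mathcal S$. There exist twice differentiable $f,c:\mathbb R^6\to\mathbb R$ with bounded Hessians, and a point $x^0$, such that Algorithm 1 applied to $\min\{f(x):c(x)=0\}$ has the following properties.*

*(i) $v(x^k)=a_k$ and $\rho_k=\rho_{-1}$ for every $k\ge0$.*

*(ii) $(x^k,\lambda^k)\to(x^*,0)$, where $c(x^*)=0$, $\nabla f(x^*)=0$ and $\nabla c(x^*)\ne0$.*

*(iii) $E_c(x^k,\lambda^k)\ge(1-\beta_v)a_k$, and $E_{opt}(x^k,\lambda,\rho_k)>a_k/\delta_k$ for every $\lambda$.*

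*Proof.* *Choice of scales.* Take $q:=\sqrt{1-\omega^2}$ and the corresponding constants of Lemma 3.4. Define $w_k>0$ by

$$
w_k^2:=\frac{(a_k+\gamma_k)^2}{\delta_k^2}+(a_k-a_{k+1})+\Big(\frac{\delta_k}{\delta_0+\dots+\delta_k}\Big)^2 .
$$

By (1), $w_k=O(\delta_k)$. By (1) and the Abel–Dini theorem, $\sum w_k^2<\infty$ and $\sum w_k=\infty$. For $\epsilon_0>0$, put

$$
m_k^2:=\epsilon_0^2\sum_{i\ge0}(1+\eta^2)^{-|k-i|}w_i^2 .
$$

Then $m_k\ge\epsilon_0w_k$ and (14) holds. Since $\delta_{k+1}/\delta_k\to1$, we have $\delta_i^2\le C(1+\eta^2)^{|k-i|/2}\delta_k^2$ for a constant $C$. We may therefore fix $\epsilon_0$ so that $m_k\le\delta_k$ for all $k$.

Let $y^0$, $Y$ and $Z_k$ be given by Lemma 3.4, and set

$$
B:=\frac{32\kappa}{\beta_\phi\omega\kappa_1\epsilon_0},\qquad A:=B\Big(Y+\frac{2\kappa^2\delta_0}{\beta_\phi\beta_v}\Big),\qquad x^0:=(0,y^0).
$$

*Construction of the run.* Given $x^k=(\xi^k,y^k)$, define

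$$
F_k:=Q(x^k)-a_k,\qquad g^k:=\Big(0,\ \frac{B\omega}4\big(y^k-Z_k(y^k)\big)\Big).
$$

Give the solver the data $\rho f=F_k$, $\ \rho\nabla f=g^k$, $\ c=a_k$ and $\nabla c=\nabla Q(x^k)-g^k$. Obtain $x^{k+1}$ from its direction by the line search on $Q$.

Suppose (15) has held so far. Then Lemma 3.4(i) and our choice of $A$ and $B$ give (11) for $\sigma_k:=B\omega r_k/4$. By Lemma 3.3, the step $s=y^{k+1}-y^k$ satisfies

$$
|s|\le\omega r_k,\qquad\langle Z_k(y^k)-y^k,s\rangle\ge\omega^2r_k^2 .
$$

Thus $|y^{k+1}-Z_k(y^k)|^2\le(1-\omega^2)r_k^2$, which is (15). The construction continues indefinitely.

*Interpolation.* Lemma 3.3 gives $0\le Q(x^k)-Q(x^{k+1})=O(m_k^2)$, so $Q(x^k)$ converges. Since $y^k$ converges, so does $x^k$, say to $x^*$. Also $0\le a_k-a_{k+1}\le m_k^2/\epsilon_0^2$ and $|g^k|=O(m_k)$. Consequently there is a constant $C$ such that, for $j<k$,

$$
|F_k-F_j|+|g^j|^2+|g^k|^2\le C\sum_{i=j}^{k-1}m_i^2\le\frac{C}{\kappa_2^2}|x^k-x^j|^2. \tag{20}
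$$

Since $a_k\to0$, we have $F_k\to Q(x^*)$. Assign to $x^*$ the value $Q(x^*)$ and the gradient $0$. By (20) and its limit as $k\to\infty$, condition (19) holds on $E:=\{x^k\}_{k\ge0}\cup\{x^*\}$. These points are distinct by Lemma 3.4(ii). Let $F$ be the Whitney extension, and define $f$ and $c$ by (9).

Each $x^k$ is isolated in $E$, so $F$ is affine near it. At $x^*$, inequality (20) and Lemma 3.4(iii) give

$$
|F_k-F(x^*)|+|g^k|^2=O(T_k)=o(|x^k-x^*|^2).
$$

The convex combination property then yields $F(x)-F(x^*)=o(t^2)$, where $t:=|x-x^*|$. Let $L_F$ be a Lipschitz constant of $\nabla F$. For every unit vector $h$ and fixed $\tau\in(0,1)$,

$$
\tau t\,|\langle\nabla F(x),h\rangle|\le|F(x+\tau th)-F(x)|+\tfrac12L_F\tau^2t^2 .
$$

Letting $t\to0$ and then $\tau\to0$ shows that $\nabla F(x)=o(t)$. Thus $F$ is twice differentiable at $x^*$ as well, with $\nabla^2F(x^*)=0$. Its Hessian is bounded everywhere by $L_F$.

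*Verification.* Suppose the actual run has produced $x^0,\dots,x^k$. The solver has seen the same data as in the construction, so it returns the same $d^k$. We have $\phi(x^j;\rho)=Q(x^j)$ for every $j$, because $c(x^j)=a_j\ge0$.

By (10), every trial stepsize rejected for $Q$ is rejected for $\phi$. The first one accepted for $Q$ leads to $x^{k+1}$, where the two functions agree, so it is accepted for $\phi$. Hence the two runs coincide.

Statements (i)–(iii) now follow from Lemma 3.3(i), (2), (11), $\sigma_k\to0$ and $\nabla c(x^*)=(A,By^*)$. ∎

Call a run *regular* if it satisfies the hypotheses of Theorem 3.2(b). Let $N(\epsilon)$ be the first $k$ with $v_k\le\epsilon$. The following corollary summarizes the two theorems.

**Corollary 3.6.** *Suppose Assumption 3.1 holds, and fix an admissible solver.*

*(i) The sequences $\{\min_{i\le k}v_i\}$ of regular runs are exactly the nonincreasing members of $\mathcal S$.*

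*(ii) Let $\delta_k=\delta_0(k+1)^{-p}$ with $0\le p\le1/2$. Every regular run has $N(\epsilon)=o(\epsilon^{-2/(1+2p)})$. For every positive function $h(\epsilon)=o(\epsilon^{-2/(1+2p)})$, some regular run has $\limsup_{\epsilon\to0}N(\epsilon)/h(\epsilon)=\infty$.*

*(iii) If instead $1/2<p\le1$, every regular run has $N(\epsilon)=O(\epsilon^{-1/(2p)})$, and some regular run attains this order.*

*Proof.* Part (i) combines Theorems 3.2 and 3.5.

For (ii), let $\{a_k\}$ be nonnegative and nonincreasing with $\sum a_k^2(k+1)^{2p}<\infty$. Summing over the indices between $k/2$ and $k$, as in [13], gives $a_k=o(k^{-1/2-p})$. This proves the upper bound. Since $2p\le1/2+p$, it also shows that every such sequence belongs to $\mathcal S$.

Given $h$, choose $\epsilon_j\downarrow0$ so that $N_j:=\lceil jh(\epsilon_j)\rceil$ satisfies $\epsilon_j^2N_j^{1+2p}\le2^{-j}$. Let $a_k:=\max\{2\epsilon_j:N_j>k\}$, with $\max\emptyset=0$. Then $\sum a_k^2(k+1)^{2p}\le4\sum2^{-j}$. The run realizing this sequence has $N(\epsilon_j)\ge jh(\epsilon_j)$.

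Part (iii) follows from $v_k=O(\delta_k^2)$ and the choice $a_k=\delta_k^2$. ∎

Several points about the scope of these results are worth noting.

- For a constant radius, the examples meet the smoothness, convergence and strict complementarity hypotheses of [1, Theorem 3.18]. Taking $a_k=(k+2)^{-1/2}/\log(k+2)$ gives one problem with $N(\epsilon)$ of order $\epsilon^{-2}/\log^2(1/\epsilon)$ for all small $\epsilon$. By Theorem 3.5(iii), the exponent 2 for $E_{opt}$ and $E_c$ is also sharp on convergent runs.
- For a constant radius, Assumption 3.1 covers the geometric tolerances implemented in [1], and $\gamma_k=O(k^{-\zeta/2})$ for every $\zeta>1$. It does not cover the borderline $\gamma_k\asymp k^{-1/2}$, which [1] also allows.
- The adaptive radius rule of [1, §5.1] does not avoid the lower bound. In our examples every unit step increases $\phi$, by Lemma 3.3(ii) and (10). For $\delta_0\ge\delta_{\min}$, that rule therefore produces $\delta_k=\max\{2^{-k}\delta_0,\delta_{\min}\}$, and Theorem 3.5 applies to this schedule.
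- The problem depends on the solver. Its Hessians need not be continuous at $x^*$, and second-order sufficiency fails there. Neither property is assumed in [1].

## 4 Rapidly Shrinking Trust Regions

We now drop the line search and the condition $\delta_{k+1}/\delta_k\to1$. Fix $\rho\ge0$.

**Assumption 4.1.** The function $\phi(\cdot;\rho)$ is bounded below, and there is $L>0$ such that for all $x,x'$,

$$
\rho\|\nabla f(x)-\nabla f(x')\|_*+\sum_i\|\nabla c_i(x)-\nabla c_i(x')\|_*\le L\|x-x'\| .
$$

### 4.1 A doubly logarithmic bound

The next lemma trades a small increase in the stationarity residual for a large decrease in the complementarity residual. The trade is in the spirit of the Brøndsted–Rockafellar theorem [4].

**Lemma 4.2.** *Under Assumption 4.1, let $(d,\lambda^+)$ solve the two problems in (3) at $x$ with radius $\delta$. Then, for every $\lambda\in\Lambda$,*

$$
E_{opt}(x+d,\lambda^+,\rho)\le E_{opt}(x,\lambda,\rho)+\frac{E_c(x,\lambda)}\delta+L\delta,\qquad E_c(x+d,\lambda^+)\le L\delta^2 .
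$$

*Proof.* We have $\delta E_{opt}(x,\lambda^+,\rho)\le U(\lambda^+;\rho)\le U(\lambda;\rho)$. Moving from $x$ to $x+d$ changes $E_{opt}$ by at most $L\delta$, which gives the first inequality.

The saddle point property gives $l(d;0)=\langle\lambda^+,z(d)\rangle$. Both sides are 1-Lipschitz functions of $z(d)$ in the $\ell_1$ norm, and $\|c(x+d)-z(d)\|_1\le L\delta^2/2$. This gives the second inequality. ∎

> **Algorithm 2.** Given $x=x^0$, $\epsilon>0$ and $0<\epsilon_c\le\epsilon^2/(4L)$, set $\bar\delta_j:=2^{1-j-2^j}\epsilon/(10L)$ and $J:=\lceil\log_2\log_2(\epsilon^2/(L\epsilon_c))\rceil$.
>
> 1. Solve (3) with radius $\bar\delta_0$ to obtain $(d,\lambda)$. If $\Delta l(d;\rho)>L\bar\delta_0^2$, set $x\gets x+d$ and repeat this step.
> 2. For $j=1,\dots,J$, solve (3) with radius $\bar\delta_j$ to obtain $(d,\lambda)$, and set $x\gets x+d$.

**Theorem 4.3.** *Under Assumption 4.1, Algorithm 2 ends with $E_{opt}(x,\lambda,\rho)\le\epsilon$ and $E_c(x,\lambda)\le\epsilon_c$. The number of updates of $x$ is at most*

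$$
\frac{200L\,[\phi(x^0;\rho)-\inf\phi(\cdot;\rho)]}{\epsilon^2}+\Big\lceil\log_2\log_2\frac{\epsilon^2}{L\epsilon_c}\Big\rceil .
$$

*Proof.* By the estimate (5), each update in Step 1 lowers $\phi$ by at least $L\bar\delta_0^2/2=\epsilon^2/(200L)$. When Step 1 ends, (3) gives $E_{opt}\le L\bar\delta_0$ and $E_c\le L\bar\delta_0^2$.

By Lemma 4.2, after the $j$th update in Step 2 we have $E_c\le L\bar\delta_j^2$. Since $\bar\delta_j^2/\bar\delta_{j+1}=2^{2-j}\bar\delta_0$, at the end

$$
E_{opt}\le L\bar\delta_0+L\sum_{j\ge0}\Big(\frac{\bar\delta_j^2}{\bar\delta_{j+1}}+\bar\delta_{j+1}\Big)\le10L\bar\delta_0=\epsilon .
$$

Finally, $L\bar\delta_J^2\le2^{-2^J}\epsilon^2/L\le\epsilon_c$. ∎

If the returned multiplier satisfies $\|\lambda\|_\infty\le1-\tau$ with $\tau>0$, then (2) gives $v(x)\le\epsilon_c/\tau$. Without that condition, the theorem does not assert near-feasibility.

The first term of the bound is the familiar one for composite problems [9]. Quadratic convergence of feasibility steps under a constraint qualification is also classical [17]. The point of Theorem 4.3 is that its second term needs no constraint qualification.

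### 4.2 A matching lower bound

The following argument is a version of the adversary for root finding; compare [3].

**Theorem 4.4.** *Consider any deterministic method that chooses $x^0,x^1,\dots\in\mathbb R$ from function values and first derivatives at its earlier points. There is a problem with $f=0$ and one equality constraint $c\in C^2(\mathbb R)$, with $1\le c'\le3$ and $|c''|\le1$, such that $v(x^k)\ge2^{-2^{k+4}}$ for all $k$.*

*In particular, for the norm $|\cdot|$ and $\epsilon_c<1/2$, the conditions $E_{opt}\le1/2$ and $E_c\le\epsilon_c$ at $x^k$ require $k\ge\log_2\log_2(1/(2\epsilon_c))-4$.*

*Proof.* The function $\pi(t):=(1-t^2)_+^3$ is $C^2$, with $|\pi'|\le2$ and $|\pi''|\le6$. Set $h_0:=1$, $\ h_{k+1}:=2^{-k}h_k^2/36$ and $c^{(0)}(x):=2x$.

Suppose the root $\xi_k$ of $c^{(k)}$ is at distance at least $h_k$ from $x^0,\dots,x^{k-1}$. Let $x^k$ be the next point chosen for $c^{(k)}$, and define

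$$
c^{(k+1)}(x):=c^{(k)}(x)\pm3h_{k+1}\,\pi\big((x-\xi_k)/h_k\big),
$$

with the plus sign exactly when $x^k\ge\xi_k$. This leaves all earlier answers unchanged. It changes the first and second derivatives by at most $2^{-k-1}$. Hence all the functions satisfy the stated derivative bounds, and they converge to a $C^2$ function $c$.

The root moves away from $x^k$ by a distance between $h_{k+1}$ and $3h_{k+1}$. Since $h_k\ge4h_{k+1}$, the new root is at least $h_{k+1}$ from $x^0,\dots,x^k$. This completes the induction and gives $|c(x^k)|=|c^{(k+1)}(x^k)|\ge h_{k+1}$.

The quantity $k+7-\log_2h_k$ starts at 7 and at most doubles at each step, so $h_{k+1}\ge2^{-2^{k+4}}$. Finally, $E_{opt}\le1/2$ forces $|\lambda|\le1/2$, and then $E_c\ge v/2$ by (2). ∎

## 5 Conclusion

We have characterized the best-so-far constraint violations of regular FoNCO runs, for every admissible solver and all radii and tolerances satisfying Assumption 3.1. With a fixed radius, they are exactly the nonincreasing square-summable sequences. Neither LICQ nor a better admissible solver can then improve the exponent 2.

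Shrinking the radius does improve it. Polynomial schedules give the exponents in Corollary 3.6. Exact full steps with a doubly exponential schedule give the optimal dependence on the complementarity tolerance. We have not determined which histories remain possible for every solver when the Hessians are required to be Lipschitz continuous.

## 6 Appendix

**Construction of the curve in (13).** The existence of such curves in some Euclidean space is a case of Assouad's embedding theorem [2]. We use his device of distributing the scales among coordinates. Identify $\mathbb R^4$ with $\mathbb C^2$, and set

$$
\Gamma(t):=18\Big(\sum_{j\in2\mathbb Z}3^{-j}\big(e^{\mathrm i9^jt}-1\big),\ \sum_{j\in2\mathbb Z+1}3^{-j}\big(e^{\mathrm i9^jt}-1\big)\Big).
$$

For $\tau:=|t-t'|>0$, the increment of the $j$th summand has modulus

$$
3^{-j}\,|2\sin(9^j\tau/2)|\le3^{-j}\min\{2,9^j\tau\}.
$$

Choose $j$ with $s:=9^j\tau\in[1/2,9/2)$, so that $3^{-j}=\sqrt{\tau/s}$. The sum of all the moduli is at most $3^{-j}(3s/2+1)\le4\sqrt\tau$. This proves convergence of the series and the upper bound in (13).

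In the coordinate containing $j$, the other summands contribute at most $3^{-j}(2+s)/8$. The function $2\sin(s/2)-(2+s)/8$ is concave on $[1/2,9/2]$ and exceeds $1/6$ at both endpoints. Therefore

$$
|\Gamma(t)-\Gamma(t')|\ge\tfrac{18}{6}\sqrt{\tau/s}\ge\sqrt\tau .
$$
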